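# One Record vs All Records: Gibbs Posteriors Cannot Hide What They Memorize

Claude

*Autonomous unpublished manuscript*

**Abstract.** Membership inference tests one record at a time, so it may miss information that a model holds about several records jointly. We show that a Gibbs posterior with bounded loss holds little such information. At any fixed temperature, the mutual information between the model and its $n$ records is at most $n\,\mathrm{polylog}(n)$ times the information that the Bayes optimal attack gains on one membership. This holds for every prior, loss and data distribution, in every dimension. Consequently, knowing 99% of the training set raises an attacker's information by at most a polylogarithmic factor, and average-case membership privacy composes across Gibbs models. A logarithmic factor is necessary, and it is the exact worst-case order in a range of high temperatures. No comparable bound holds for general differentially private algorithms.

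## 1. Introduction

Sablayrolles et al. (2019) model a trained network as a sample from a Gibbs posterior and study the Bayes optimal membership attack against it. They place this attack at one end of a range of threat models, where the attacker has only a prior on the other records. At the other end is differential privacy (Dwork et al., 2006), where all other records are known. They do not examine how leakage varies in between.

This raises a question: **how much of what a Gibbs posterior memorizes can it hide from membership inference?** If it can hide a lot, then even an optimal membership audit says little about an attacker with side knowledge, or about two models released together.

A general algorithm can hide almost everything. Noisy parities of the data are differentially private and reveal almost nothing about any one record, yet they can store nearly $n$ bits. Gibbs posteriors are a rich class, since the prior and the loss are arbitrary, and one might expect them to imitate such encodings.

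We show that they cannot. Let $\mathcal I$ be the mutual information between the model and all $n$ records, and let $\mathcal L$ be the information gained by the optimal attack on one membership. Let $b$ be the range of the loss divided by the temperature. For a balanced membership prior and $n\ge3$, we prove

$$n\mathcal L\ \le\ \mathcal I\ \le\ C\log n\,\big(1+b\log n\log\log n\big)^2\,n\mathcal L .$$

The best general bound that we can extract from earlier work is $\mathcal I\le 2bn\sqrt{\mathcal L}$. For $b=1$ and $\mathcal L=d/n$, it gives order $\sqrt{nd}$, whereas ours gives $d\,\mathrm{polylog}(n)$.

We make three contributions.

- We prove the inequality above, with no assumption of convexity, smoothness or finite dimension.
- We deduce that an attacker who knows all $n$ candidates and $k$ other memberships gains at most a factor $\frac{n}{n-k}\,\mathrm{polylog}(n)$. We also deduce a composition property.
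- We show that the Gibbs assumption, a factor $\log n$, the factor $n/(n-k)$ and a polynomial dependence on $b$ are all necessary.

Section 2 discusses earlier work. Section 3 sets up the model, and Section 4 proves the main theorem. Section 5 derives privacy guarantees, and Section 6 gives the examples.

## 2. Related work

**Membership inference.** Practical attacks were developed by Shokri et al. (2017) and Carlini et al. (2022), among others. Suri et al. (2024) study the value of access to the parameters, and Haghifam et al. (2025) the value of knowing the population. Lowy et al. (2024) analyze the exponential mechanism against an attacker who knows a pool of candidates but not the memberships. All our attackers know the parameters and the population. They differ only in their knowledge of the other records.

**Individual and joint information.** Xu and Raginsky (2017) bound generalization by the information about the whole sample. Bu et al. (2020) use instead the sum of the informations about individual samples, and show that it is smaller. The conditional information of Steinke and Zakynthinou (2020) is a related measure. In general the comparison cannot be reversed: Rassouli et al. (2019) construct informative releases that are independent of every individual sample.

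**Gibbs posteriors.** Wang et al. (2016) and Aminian et al. (2021) express the generalization gap of a Gibbs posterior through KL divergences. This gives the square-root bound quoted above (Appendix A.2). The closest work is that of Zhu and Bu (2024). They prove that individual and joint symmetrized KL informations are asymptotically equal for a fixed learning problem at temperature proportional to $n$. In that regime $\mathcal I=O(1/n)$. Our bound is non-asymptotic and uniform over problems. It covers constant temperature, where $\mathcal I$ may be of order $n$.

**Tracing and tools.** Dwork et al. (2015) and Attias et al. (2024) show that accurate algorithms can be traced on suitably chosen distributions. We assume no accuracy and treat every distribution. Keller and Klein (2019) prove a result of similar spirit for a single Boolean halfspace: its degree-one Fourier weight has the largest order possible for its measure. Our proof borrows the representation of relative entropy as the cost of a drift (see Lehec, 2013) and the noise operator of Boolean analysis (O'Donnell, 2014).

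## 3. Memorization model

### 3.1 Gibbs posterior

We use the model of Sablayrolles et al. (2019). The records $x_i=(z_i,m_i)$, $1\le i\le n$, are independent with law $P=\mathcal D\otimes\mathrm{Bernoulli}(\lambda)$, where $0<\lambda<1$. Sample $z_i$ is used for training when $m_i=1$. All spaces are standard Borel.

Fix a prior probability $\pi$, a measurable loss $\ell(\theta,z)\in[0,B]$ and a temperature $T>0$. Set $b=B/T$ and $h_\theta(z,m)=m\,\ell(\theta,z)/T$. For a finite measure $\xi$ on records, write $\xi(h)=\int h\,d\xi$ and

$$p_\xi(\theta)=\frac{e^{-\xi(h_\theta)}}{\int e^{-\xi(h_t)}\,\pi(dt)} .$$

A *Gibbs learner* draws $\theta$ with density $p_S$ relative to $\pi$, where $S=\sum_i\delta_{x_i}$. We write $\nu=\mathbb E\,p_S$ for the marginal density of $\theta$.

### 3.2 Leakage and memorization

**Definition 1.** The *membership leakage* and the *memorization* are

$$\mathcal L=I(m_1;\theta\mid z_1),\qquad \mathcal I=I(\theta;x_1,\dots,x_n).$$

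Thus $\mathcal L$ is the log-loss gained over the prior $\lambda$ by the optimal white-box attack $\mathcal M(\theta,z_1)=\mathbb P(m_1=1\mid\theta,z_1)$. For $\lambda=1/2$, it lies between two and four times $\mathbb E(\mathcal M-1/2)^2$.

Let $a_j=I(\theta;x_j\mid x_{<j})$. Then

$$\mathcal L\le a_1\le\dots\le a_n\le b^2/8,\qquad \sum_j a_j=\mathcal I. \tag{1}$$

Except for the last inequality, these follow from independence, symmetry and the chain rule. For the last, $a_n\le\mathbb E\,\mathrm{KL}(p_S\|p_{S-\delta_{x_n}})$. This divergence equals $\int_0^1 tV_t\,dt$, where $V_t\le b^2/4$ is the variance of $h_\theta(x_n)$ when $x_n$ has weight $t$.

**Notation.** Logarithms are natural unless a base is shown, and $c,C$ are positive universal constants. The norm $\|\xi\|$ is the mass of $|\xi|$. We set $\phi(u)=(1+u)\log(1+u)-u$, and write $[u]_\epsilon$ for $u$ clipped to $[-\epsilon,\epsilon]$. The Huber function is

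$$H_\epsilon(u)=\min_s\big\{s^2/2+\epsilon|u-s|\big\},$$

and the minimum is attained at $s=[u]_\epsilon$.

### 3.3 Comparison with a ghost sample

Our first result exploits the convexity of $-\log p_\xi(\theta)$ in the *dataset* $\xi$, which holds for every loss.

**Theorem 1.** *Let $y=(y_1,\dots,y_n)$ be random records defined jointly with $(\theta,x)$, with law $Q_\theta$ given $\theta$. Let $\xi(y)$ be a measure of mass $n$ that depends only on $y$. Then*

$$\mathcal I\le \mathbb E\,\mathrm{KL}(Q_\theta\|P^n)+b\,\mathbb E\big\|\xi(y)-\mathbb E[S\mid\theta,y]\big\| .$$

*Proof.* Let
$$F_\theta(\xi)=-\log p_\xi(\theta)=\log\int e^{\xi(h_\theta-h_t)}\pi(dt).$$
This function is $b$-Lipschitz. By the Gibbs variational principle it is a supremum of affine functions, so Jensen's inequality gives

$$\mathbb EF_\theta(\xi(y))\le\mathbb EF_\theta(S)+b\,\mathbb E\big\|\xi(y)-\mathbb E[S\mid\theta,y]\big\|.$$

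The function $\nu'(\theta)=\int p_{\xi(y)}(\theta)P^n(dy)$ is a probability density. The same variational principle gives
$$-\log\nu'(\theta)\le\mathrm{KL}(Q_\theta\|P^n)+\mathbb E[F_\theta(\xi(y))\mid\theta].$$
Finally, since $\mathrm{KL}(\nu\|\nu')\ge0$,
$$\mathcal I+\mathbb EF_\theta(S)=-\mathbb E\log\nu(\theta)\le-\mathbb E\log\nu'(\theta).$$
Combining the three inequalities proves the claim. ∎

## 4. Leakage controls memorization

**Theorem 2.** *Let $L=\log_2\min\{4n,\ b^2/\mathcal L\}$, with $b^2/0=\infty$. Every Gibbs learner satisfies*

$$n\mathcal L\le\mathcal I\le\Lambda\,n\mathcal L,\qquad \Lambda=\frac{C}{1-\lambda}\,L\,(1+bL\log L)^2 .$$

The lower bound follows from (1). For the upper bound, we construct a ghost sample whose $j$-th record is weakly correlated with $x_j$, with strength $\rho_j$. In Theorem 1, the influence of record $i$ on a later record $j$ then costs about $(\rho_i/\rho_j)^2$ times its contribution to $\mathcal I$. Slowly increasing strengths therefore save a fraction of order $1/L$ of $\mathcal I$. Theorem 1 forces this saving to be repaid by the one-record marginal, which is what membership inference measures.

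### 4.1 Choice of parameters

Assume $\mathcal I>0$. By (1), $L\ge2$ and $2^L\ge4na_n/\mathcal I$. Set

$$\eta=\frac{10^{-6}}{L},\qquad \epsilon=\frac{\eta}{3000\log(1/\eta)},\qquad \rho=\min\Big\{\frac13,\frac{\epsilon}{2b}\Big\}.$$

With $N_j=n+1-j$ and $N_*=n2^{-L}$, define $\rho_j>0$ by

$$\rho_j^2=\rho^2\min\{1,(N_*/N_j)^{1/L}\}.$$

This sequence is nondecreasing, and $\rho^2/2\le\rho_j^2\le\rho^2$.

Let $J=\{j>n/2:N_j\ge N_*\}$ and $j'=2j-n$. If $j\in J$ and $i<j'$, then $N_i\ge2N_j$, so

$$\rho_i^2/\rho_j^2\le2^{-1/L}\le1-\tfrac1{2L}. \tag{2}$$

Monotonicity of $(a_j)$ gives $\sum_{j>n/2}a_{j'}\ge\mathcal I/2$. At most $N_*$ of these indices lie outside $J$, and $N_*a_n\le\mathcal I/4$. Hence

$$\sum_{j\in J}a_{j'}\ge\mathcal I/4. \tag{3}$$

The following elementary facts are proved in Appendix A.1.

**Lemma 1.** *For $u\ge-1$, put $f=[u]_\eta$, $g=u-f$ and $R=\phi(u)-\phi(f)\ge0$.*

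*(a) $f^2/2\le(1+\eta)\phi(f)$. Also $\phi(t)\le t^2/(2-4\eta)$ for $|t|\le2\eta$.*

*(b) $|g|\log(e+|g|/\eta^3)\le10\,\eta^{-1}\log(1/\eta)\,R$.*

*(c) If $u$ is a bounded random variable, then $\phi(\mathbb Eu)\le(\mathbb Ef)^2+\mathbb ER$.*

*(d) $H_1(u)\le2\phi(u)$ and $H_1(u)\le6(\sqrt{1+u}-1)^2$.*

### 4.2 Construction of the ghost sample

For the rest of Section 4, $\mathbb E$ is conditional on $\theta$. For a random function $U$ of a record, $\langle U\rangle$ denotes $\mathbb E\,P(U)$ averaged over $\theta$.

Let $q_j=1+u_j$ be the density of $x_j$ relative to $P$, given $\theta$ and $x_{<j}$. These densities are bounded, because $e^{-nb}\le p_S\le e^{nb}$. The records are exchangeable given $\theta$, so

$$\mathbb E[u_j\mid x_{<i}]=u_i\quad(i\le j),\qquad P(u_j)=0,\qquad\langle\phi(u_j)\rangle=a_j. \tag{4}$$

Define $f_j,g_j,R_j$ from $u_j$ as in Lemma 1.

We generate $(y_1,x_1),\dots,(y_n,x_n)$ in order. At step $j$, define the functions

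$$v_j=\frac{\mathbb E[u_j\mid y_{<j}]}{\rho_j},\qquad w_j=[v_j]_\epsilon-P([v_j]_\epsilon),\qquad \kappa_j=\min\Big\{1,\frac{(1+4\eta)q_j}{1+w_j}\Big\}.$$

Note that $P(w_j)=0$ and $|w_j|\le2\eta$. Draw $y_j$ from $(1+w_j)P$. Then draw $x_j$ from

$$K_j=q_jP+\rho_j\Big(G_j(y_j)-\int G_j(\zeta)(1+w_j(\zeta))P(d\zeta)\Big),$$

where $G_j(\zeta)=\kappa_j(\zeta)(\delta_\zeta-q_jP)$. The measure $K_j$ has mass one. Its negative terms total at most $\rho_j(2+4\eta)q_jP\le q_jP$, so it is a probability measure.

The construction has two properties.

- **(C1)** Given $(x_{<j},y_{<j})$, the law of $x_j$ is $q_jP$. Thus $x$ has its correct law given $\theta$, and $\mathbb E[U\mid x_{\le i},y_{\le i}]=\mathbb E[U\mid x_{\le i}]$ for bounded functions $U$ of $x$.
- **(C2)** Given $(x_{<j},y_{<j})$, the law of $y_j$ depends only on $y_{<j}$. Thus $y_{>i}$ and $x_{\le i}$ are independent given $y_{\le i}$.

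**Lemma 2.** $\displaystyle(1-2\eta)\,\mathcal I\le\sum_j\big\langle H_\epsilon(v_j)+4\epsilon|g_j|\big\rangle.$

*Proof.* We apply Theorem 1 with $\xi(y)=\sum_j\big(\rho_j\delta_{y_j}+(1-\rho_j)P\big)$. By the chain rule and Lemma 1(a), its first term is
$$\sum_j\langle\phi(w_j)\rangle\le\sum_j\frac{\langle[v_j]_\epsilon^2\rangle}{2-4\eta}.$$

For the second term, observe that
$$(1-\kappa_j)(1+w_j)=\big(w_j-4\eta-(1+4\eta)u_j\big)_+\le2|g_j|.$$
Replacing $\kappa_j$ by $1$ in the definition of $K_j$ therefore changes it by at most $8\rho_j\,\mathbb EP(|g_j|)$ in expected norm. The resulting signed measure is $q_jP+\rho_j(\delta_{y_j}-(1+w_j)P)$.

By (C2), $\mathbb E[\delta_{x_j}\mid y]=\mathbb E[K_j\mid y_{\le j}]$ and $\mathbb E[q_j\mid y_{\le j}]=1+\rho_jv_j$. So, up to the same error, $\mathbb E[\delta_{x_j}\mid y]$ equals

$$\rho_j\delta_{y_j}+(1-\rho_j)P+\rho_j(v_j-w_j)P.$$

Since $P(v_j)=0$, we have $P(|v_j-w_j|)\le2P(|v_j-[v_j]_\epsilon|)$. Summing over $j$ and using $2b\rho_j\le\epsilon$ proves the lemma. ∎

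### 4.3 Contraction of fluctuations

For a bounded function $U$ of $x_{<j}$, write

$$\bar U=\frac{\mathbb E[U\mid y_{<j}]-\mathbb EU}{\rho_j},\qquad M_i=\mathbb E[U\mid x_{\le i}].$$

Part (i) below has a nearly exact constant and will be applied to $f_j$. Part (ii) handles the remainder $g_j$.

**Lemma 3.**

*(i) $\displaystyle\mathbb E\bar U^2\le(1+4\eta)\sum_{i<j}(\rho_i/\rho_j)^2\,\mathbb E(M_i-M_{i-1})^2$.*

*(ii) Let $\tau>0$ and $\mathcal E=\mathbb E\big[|U|\log(e+|U|/\tau)\big]$. There is a decomposition $\bar U=s+t$ with $\mathbb Es^2\le512\,\tau\mathcal E$ and $\mathbb E|t|\le66\,\mathcal E$.*

*Proof.* Write $M_i-M_{i-1}=\Delta_i(x_i)$, where the function $\Delta_i$ depends on $x_{<i}$ and satisfies $P(q_i\Delta_i)=0$. Put $Z_i=\kappa_i(y_i)\Delta_i(y_i)$. Then
$$K_i(\Delta_i)=\rho_i\big(Z_i-\mathbb E[Z_i\mid x_{<i},y_{<i}]\big).$$

Let $\hat M_i=\mathbb E[U\mid y_{\le i}]$. By (C1) and (C2), $\hat M_i=\mathbb E[M_i\mid y_{\le i}]$ and $\hat M_{i-1}=\mathbb E[M_{i-1}\mid y_{\le i}]$. Hence the martingale $X_i=(\hat M_i-M_0)/\rho_j$, which ends at $\bar U$, has increments

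$$d_i=\frac{\rho_i}{\rho_j}\big(\mathbb E[Z_i\mid y_{\le i}]-\mathbb E[Z_i\mid y_{<i}]\big). \tag{5}$$

Since $\kappa_i(1+w_i)\le(1+4\eta)q_i$, we have $\mathbb EZ_i^2\le(1+4\eta)\mathbb E\Delta_i(x_i)^2$. This proves (i).

For (ii), first suppose $U>0$. Let $\Gamma(M,d)=MH_1(d/M)=H_M(d)/M$. This function is jointly convex and even in $d$. For $0\le\kappa\le1$ it satisfies

$$\Gamma(M,2d)\le4\Gamma(M,d),\quad\Gamma(M,\kappa d)\le\kappa\Gamma(M,d),\quad\Gamma(M,d)\ge\tfrac12\min\{d^2/M,|d|\}.$$

In particular, $\Gamma(M,d-d')\le2\Gamma(M,d)+2\Gamma(M,d')$. Apply this to (5), using $\rho_i\le\rho_j$, then Jensen's inequality, the bound on $\kappa_i(1+w_i)$ and Lemma 1(d):

$$\mathbb E\Gamma(\hat M_{i-1},d_i)\le4\,\mathbb E\Gamma(M_{i-1},Z_i)\le16\,\mathbb E\Big[M_{i-1}\,\phi\Big(\frac{\Delta_i(x_i)}{M_{i-1}}\Big)\Big].$$

The last expectations sum to $\mathrm{Ent}(U)=\mathbb E[U\log U]-M_0\log M_0$.

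The first-order Taylor remainder of $\Gamma(M_0,\cdot)$ at $X_{i-1}$, with increment $d_i$, is at most $\min\{d_i^2/(2M_0),2|d_i|\}$. We claim that it is at most $4\Gamma(\hat M_{i-1},d_i)$.

- If $\hat M_{i-1}\le2M_0$, this follows from the lower bound on $\Gamma$.
- Otherwise, $\rho_j\le1/3$ gives $X_{i-1}-M_0\ge\hat M_{i-1}$. As $\Gamma(M_0,\cdot)$ is affine on $[M_0,\infty)$, the remainder vanishes unless $|d_i|\ge\hat M_{i-1}$. In that case $2|d_i|\le4\Gamma(\hat M_{i-1},d_i)$.

The linear terms have mean zero, so summing over $i$ gives

$$\mathbb EH_{M_0}(\bar U)\le64\,M_0\,\mathrm{Ent}(U). \tag{6}$$

Now let $U\ge0$ and apply (6) to $U+\tau$. This leaves $\bar U$ unchanged, and $\mathrm{Ent}(U+\tau)\le\tau\,\mathbb E\phi(U/\tau)\le\mathcal E$.

- If $\mathbb EU\le\tau$, take $s=[\bar U]_{\mathbb EU+\tau}$. Then $\mathbb Es^2\le256\,\tau\mathcal E$ and $\mathbb E|t|\le64\,\mathcal E$.
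- If $\mathbb EU>\tau$, take $s=0$. Then $\mathbb E|t|\le\mathbb EU+\tau+64\,\mathcal E\le66\,\mathcal E$.

For signed $U$, subtract the decompositions of its positive and negative parts. ∎

### 4.4 End of the proof of Theorem 2

Fix $\theta$ and a record at which to evaluate the functions. By (4),
$$v_j=u_1/\rho_j+\bar f_j+\bar g_j,$$
where $u_1$ is deterministic and $\mathbb E\bar f_j=0$. Decompose $\bar g_j=s+t$ by Lemma 3(ii) with $\tau=\eta^3$.

In the minimum defining $H_\epsilon(v_j)$, choose the point $[u_1/\rho_j]_\epsilon+\bar f_j+s$. Since $(a+s)^2/2\le(1+\eta)a^2/2+s^2/\eta$, we obtain

$$\mathbb E\big[H_\epsilon(v_j)+4\epsilon|g_j|\big]\le(1+\eta)\Big(H_\epsilon(u_1/\rho_j)+\tfrac12\mathbb E\bar f_j^2\Big)+(512\eta^2+70\epsilon)\,\mathcal E .$$

By Lemma 1(b), the last term is at most
$$\big(5120\,\eta\log(1/\eta)+\tfrac7{30}\big)\mathbb ER_j\le\tfrac12\mathbb ER_j.$$
With $r=\sum_j\langle R_j\rangle$, Lemma 2 therefore gives

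$$(1-2\eta)\mathcal I\le2\sum_j\langle H_\epsilon(u_1/\rho_j)\rangle+\frac{1+\eta}2\sum_j\langle\bar f_j^2\rangle+\frac r2. \tag{7}$$

We now extract the saving. Put $\tilde f_j=\mathbb E[f_j\mid x_{<j'}]$ for $j\in J$, and $\tilde f_j=0$ otherwise. Lemma 3(i) and (2) give

$$\frac{\mathbb E\bar f_j^2}{1+4\eta}\le\mathrm{Var}f_j-\frac{\mathrm{Var}\tilde f_j}{2L}\le\mathbb Ef_j^2-\frac{\mathbb E\tilde f_j^2}{2L}.$$

Lemma 1(a) gives $\frac12\sum_j\langle f_j^2\rangle\le(1+\eta)(\mathcal I-r)$. For $j\in J$, Lemma 1(c), applied conditionally on $x_{<j'}$, and (4) give $\langle\tilde f_j^2\rangle\ge a_{j'}-\langle R_j\rangle$. Hence $\sum_j\langle\tilde f_j^2\rangle\ge\mathcal I/4-r$ by (3). Altogether,

$$\frac{1+\eta}2\sum_j\langle\bar f_j^2\rangle\le(1+7\eta)\mathcal I-\frac{\mathcal I}{16L}-\frac r2 .$$

Substitute this in (7). The terms in $r$ cancel, and $\frac1{16L}-9\eta\ge\frac1{20L}$. Moreover, $H_\epsilon(u/\rho_j)\le2\rho^{-2}H_1(u)$. By Lemma 1(d),

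$$\mathcal I\le480\,L\rho^{-2}\,n\,\big\langle(\sqrt{q_1}-1)^2\big\rangle .$$

Appendix A.2 shows that the last average is at most $2\mathcal L/(1-\lambda)$. Since $\rho^{-1}\le C(1+bL\log L)$, the theorem follows. ∎

## 5. Side knowledge and composition

Write $\Lambda_n$ for the value of $\Lambda$ at $L=\log_2(4n)$. For fixed $b$ and $\lambda$, it is $O(\log^3n\,(\log\log n)^2)$.

### 5.1 Between membership inference and differential privacy

**Definition 2.** For $0\le k<n$, the leakage to an attacker who knows all candidates and $k$ other memberships is
$$\mathcal L_k=I(m_1;\theta\mid z_1,\dots,z_n,m_2,\dots,m_{k+1}).$$

The attacker with $k=n-1$ has the side knowledge assumed in differential privacy.

**Property 1.** *For every Gibbs learner, $\ \mathcal L\le\mathcal L_k\le\Lambda_n\,\dfrac{n}{n-k}\,\mathcal L$.*

*Proof.* The side knowledge is independent of $m_1$, so $\mathcal L\le\mathcal L_0\le\dots\le\mathcal L_{n-1}$. By symmetry and the chain rule,
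$$\sum_{k=0}^{n-1}\mathcal L_k=I(m_1,\dots,m_n;\theta\mid z_1,\dots,z_n)\le\mathcal I.$$
Thus $(n-k)\mathcal L_k\le\mathcal I$, and Theorem 2 applies. ∎

At fixed temperature, a polynomial gain therefore requires knowing all but a polynomially small fraction of the memberships.

### 5.2 Several models

**Property 2.** *Let $\theta^1,\dots,\theta^K$ be drawn independently, given the same records, by Gibbs learners with leakages $\mathcal L^1,\dots,\mathcal L^K$. Their priors, losses and temperatures may differ, provided each has $B/T\le b$. Then*
$$I(m_1;\theta^1,\dots,\theta^K\mid z_1)\le\Lambda_n\sum_t\mathcal L^t .$$

*Proof.* By independence and symmetry of the records, the left side is at most $\frac1nI(x;\theta^1,\dots,\theta^K)$. By conditional independence, this is at most $\frac1n\sum_tI(x;\theta^t)$. Apply Theorem 2 to each term. ∎

## 6. Examples

Here $\lambda=1/2$, $n$ is large and $\sigma(u)=1/(1+e^{-u})$. We use a standard consequence of data processing. If an event has probability $p$ under a joint law and at most $p'$ under the product of its marginals, then the mutual information is at least

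$$p\log(1/p')-\log2. \tag{8}$$

### 6.1 Counting the training set

**Property 3.** *For $n^{-1/4}\le b\le1$, some Gibbs learner has $\mathcal L\le1/n$ and $\mathcal I\ge c\log n$. It also has $\mathcal L_k\ge c/(n-k)$ whenever $n-k\ge C\sqrt n/b$.*

*Proof.* Take $\theta\in[0,1]$, $\ell(\theta,z)=B\theta$, $A=b\sqrt n$ and
$$\pi(d\theta)\propto\exp\big(bn\theta/2-A(\theta-1/2)^2/2\big)\,d\theta.$$
Put $N=\sum_im_i$, $X=(N-n/2)/\sqrt n$ and $Y=1/2-\theta$. Given the records, $Y$ has law $\mathcal N(X,1/A)$ conditioned on $[-1/2,1/2]$. Since $\mathbb P(m_1=1\mid N)=N/n$,
$$\mathcal L\le I(m_1;N)\le4\,\mathrm{Var}(N/n)=1/n.$$

When $|X|\le1/4$, the event $|Y-X|\le A^{-1/2}$ has conditional probability at least $2/3$. Its joint probability is thus at least $c$. Under the product law its probability is at most $CA^{-1/2}$, since binomial atoms are $O(n^{-1/2})$. Now (8) gives $\mathcal I\ge c\log n$.

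Let $W$ and $V$ be the centered sums of the $k$ known and the $d=n-k$ unknown memberships. The attacker computes $s=\mathrm{sgn}(\sqrt nY-W)$. For fixed $W$, the function $\psi(V)=\mathbb E[s\mid V,W]$ is nondecreasing, because the laws of $Y$ have monotone likelihood ratios.

Suppose $d>256n/A$ and $|W|\le\sqrt n/8$. Then $\pm\psi(V)\ge1/3$ whenever $\sqrt d/16\le\pm V\le\sqrt d/8$. These events on $W$ and $V$ each have probability at least $c$. With an independent copy $V'$,
$$\mathbb E[sV]=\tfrac12\mathbb E\big[(\psi(V)-\psi(V'))(V-V')\big]\ge c\sqrt d.$$
By symmetry $\mathbb E[s(m_1-1/2)]\ge c/\sqrt d$. Pinsker's inequality gives $\mathcal L_k\ge I(m_1;s)\ge c/d$. ∎

Together with Theorem 2, this shows that **the largest possible ratio $\mathcal I/(n\mathcal L)$ is $\Theta(\log n)$** for $n^{-1/4}\le b\le1/(\log n\log\log n)$.

### 6.2 A lookup table

**Property 4.** *For every $b$, some Gibbs learner has $\mathcal I\ge n(b/8-1)$, although always $\mathcal L\le\log2$.*

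*Proof.* Let $\mathcal D$ be uniform on $d\ge ne^{b/2}$ points. Let $\theta\in\{0,1\}^d$ have independent prior coordinates of mean $\sigma(-b/2)$, and take $\ell(\theta,z)=B(1-\theta_z)$. If $z$ occurs $N_z$ times in training, then $\theta_z$ has posterior mean $\sigma(bN_z-b/2)$.

The event $\{m_1=1,\theta_{z_1}=1\}$ has joint probability at least $1/4$ and product probability at most $n/d+e^{-b/2}\le2e^{-b/2}$. By (8), $a_1\ge b/8-1$, and (1) concludes. ∎

### 6.3 Noisy parities

A Gibbs learner is $b$-differentially private for the addition or removal of a sample. This property alone does not imply Theorem 2.

**Property 5.** *For fixed $b>0$, some $b$-differentially private symmetric algorithm has $\mathcal I=\Omega(n/\log^2n)$ and $\mathcal L\le n^{-\log n}$.*

*Proof.* Let $\mathcal D$ be uniform on $d=\lfloor n/\log^2n\rfloor$ points. Release the parity of each count $N_z$, flipped independently with probability $\sigma(-b)$. Adding a sample changes one parity, which proves privacy.

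The parity vector of $k$ records has Fourier coefficient $(1-|E|/d)^k$ at a set $E$. Its KL divergence from the uniform law is therefore at most
$$\log\sum_Ee^{-2k|E|/d}\le de^{-2k/d}.$$
Taking $k=n-1$ gives $\mathcal L\le I(x_1;\theta)\le de^{-2(n-1)/d}$. Taking $k=n$ gives $\mathcal I\ge d\,(\log2-\mathsf h(\sigma(b))-e^{-2n/d})$, where $\mathsf h$ is the binary entropy. ∎

## 7. Conclusion

For Gibbs posteriors with bounded loss at fixed temperature, optimal membership inference measures total memorization up to polylogarithmic factors. Low leakage then also protects against attackers who know most of the training set, and against the joint use of several models.

These guarantees are averages over records. They concern the exact posterior and the optimal attack, which need not be efficient. At constant temperature we have not determined the optimal power of $\log n$, which lies between one and three.

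## Appendix A. Derivations

### A.1 Proof of Lemma 1

(a) This follows from $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1/(1+t)$.

(b) Since $|\phi'(t)|\ge\log(1+|t|)$,
$$R\ge\int_0^{|g|}\log(1+\eta+s)\,ds\ge\tfrac12|g|\max\{\eta,\ \log(1+|g|)\}.$$
Combine this with $\log(e+|g|/\eta^3)\le1+3\log(1/\eta)+\log(1+|g|)$.

(c) On $[\eta-1,\infty)$, let $\Psi(g)=\phi(g+\eta\,\mathrm{sgn}\,g)-\phi(\eta\,\mathrm{sgn}\,g)$. This function is convex, and $R=\Psi(g)$. Convexity of $\phi$ gives $\phi(a+g)-\phi(a)\le\Psi(g)$ for all $|a|\le\eta$. Hence
$$\phi(\mathbb Eu)\le\phi(\mathbb Ef)+\Psi(\mathbb Eg)\le(\mathbb Ef)^2+\mathbb ER.$$

(d) For the first bound, use $\phi''\ge1/2$ on $(-1,1]$ and $\phi'\ge1/2$ on $[1,\infty)$. For the second, use
$$(\sqrt{1+u}-1)^2\ge\frac{u^2}{2(2+u)}\ge\tfrac16\min\{u^2,|u|\}. \qquad ∎$$

### A.2 From one record to one membership

Let $D(p,p')=\int(\sqrt p-\sqrt{p'})^2d\pi$. This is a squared Hilbert distance, convex in each argument and bounded by $\mathrm{KL}(p\|p')$. Let $\nu_\zeta$ be the density of $\theta$ given $x_1=\zeta$, so that $q_1(\zeta)=\nu_\zeta/\nu$. Write $\nu_{\rm out}$ for its common value when $m_1=0$. For independent $\zeta,\zeta'\sim P$,

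$$\big\langle(\sqrt{q_1}-1)^2\big\rangle=\mathbb ED(\nu_\zeta,\nu)\le\mathbb ED(\nu_\zeta,\nu_{\zeta'})\le2\,\mathbb ED(\nu_\zeta,\nu_{\rm out})=2\lambda\,\mathbb E_zD(\nu_{(z,1)},\nu_{\rm out}).$$

On the other hand, with $\bar\nu_z=\lambda\nu_{(z,1)}+(1-\lambda)\nu_{\rm out}$,

$$\mathcal L\ge\mathbb E_z\big[\lambda D(\nu_{(z,1)},\bar\nu_z)+(1-\lambda)D(\nu_{\rm out},\bar\nu_z)\big]\ge\lambda(1-\lambda)\,\mathbb E_zD(\nu_{(z,1)},\nu_{\rm out}).$$

Therefore $\langle(\sqrt{q_1}-1)^2\rangle\le2\mathcal L/(1-\lambda)$.

The earlier bound quoted in the introduction follows from the same estimate. By the identity of Aminian et al. (2021), the symmetrized KL information between $\theta$ and $x$ equals $n\,\mathbb E[h_\theta(\zeta)-h_\theta(x_1)]$, where $\zeta$ is an independent record. This quantity is at least $\mathcal I$. Since total variation is at most $\sqrt D$, we get $\mathcal I\le nb\sqrt{2\mathcal L/(1-\lambda)}$.
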